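# Self-Probing: An Unconditional Exponential Gap Between Reading and Probing LSTMs with a Bounded Number of Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network (RNN) can be studied by reading its weights or by probing it with inputs. Can the weights help when we only ask which function it computes, and must answer correctly however that function is implemented? For LSTMs of arbitrary width and a bounded number of layers, we prove that they can help exponentially, with no unproven assumption. We construct a zoo of finite-state functions on $n$-bit tokens, each realized by a four-layer LSTM of width $O(n^2)$. An interactive interrogator with unlimited computing power needs $\Omega(2^n)$ probes to identify a member. This holds even for real-valued probes, if outputs are read at a precision fixed in advance. Yet every LSTM with $\ell$ layers and $s$ bits of weights that computes a member up to length $s^{O(\ell)}$ names that member in a single run. The input of this run is a *self-probe*: a fixed template filled with bits of the network's own weights. We also prove a converse for all finite-state zoos. Self-probes of polynomial length can beat probing for arbitrarily many layers if and only if $\mathsf{P/poly}=\mathsf{NC}^1\mathsf{/poly}$. Unless Savitch's bound can be improved for branching programs, their advantage is at most exponential in the token dimension.

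## 1. Introduction

Collections of trained networks have become data from which other models learn. Herrmann, Faccio and Schmidhuber (2024) distinguish two ways of encoding the RNNs in such a *model zoo*. Mechanistic encoders read the weights. Functionalist encoders submit probing sequences and observe the responses. Their theory compares two kinds of functionalist encoder and shows that interaction can save exponentially many probes. The comparison between reading and probing is mostly left to experiments, where probing does best at identifying a network's task.

That comparison needs care. A probe cannot see how a function is implemented, so a fair question must concern the function alone. A password written openly into a weight matrix is easy to read and hard to find by probing, but a different matrix can hide the same password. A fair mechanistic encoder must therefore be efficient and must succeed on *every* implementation. This requirement appears to leave it little to do except run the network.

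We show that it has one further option: it can run the network on its own weights. A finite-state network is too small to store those weights, and an implementation may be far wider than its function requires. However, a single time step of an LSTM with few layers is a shallow computation. A long sequence of steps can replay it using a register with five states.

**The main results are the following:**

1. We construct a finite-state zoo on $n$-bit tokens that requires $2^{n-1}$ interactions to identify by probing. An exponential bound also holds for real-valued probes of sigmoid and tanh LSTMs whose outputs are rounded (Theorem 5.1(a, b)).
2. One self-probe identifies the member from any LSTM that computes it up to the length of the probe. For a bounded number of layers, this length is polynomial in the size of the network (Theorem 5.1(c)).
3. Consequently, LSTMs have no virtual grey-box obfuscator whose outputs are polynomial-size LSTMs with a bounded number of layers (Corollary 5.3).
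4. For any finite-state zoo, short self-probes that beat probing yield small branching programs for deep circuits (Theorem 5.4). Under complexity assumptions, self-probing thus needs both of the restrictions above: few layers and high-dimensional tokens (Corollaries 5.5 and 5.6).

## 2. Related Work

Both kinds of encoder have universality theorems. Building on Navon et al. (2023), Dayan et al. (2026) show that weight-space networks approximate all continuous functionals of an MLP's function on compact sets of weights. Sarangi et al. (2026) show that $2q+1$ generic probes determine the function of an analytic network with $q$ parameters; see also Sontag (2002). Their identification result uses exact real outputs. Jagielski et al. (2020) give networks that need exponentially many queries to extract, and show that testing equivalence from the weights is NP-hard. Casper et al. (2024) argue that audits need more than black-box access.

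The closest earlier work is that of Barak et al. (2012) on program obfuscation. Their Turing machine maps a secret input $\alpha$ to a secret value $\beta$, and tests whether a submitted program does the same. Our zoo uses this idea. Their tester needs memory that grows with the submitted program. Their version for circuits avoids this through encryption, as do later constructions (Alagic et al., 2020), and so gives no bound against an interrogator with unlimited computing power. Bitansky and Canetti (2010) introduced *virtual grey-box* obfuscation, which compares code with exactly this kind of interrogator. Bitansky et al. (2014) construct it for logarithmic-depth circuits under assumptions on graded encodings. Our separation uses neither growing memory nor encryption. It concerns networks promised to compute a zoo member, and so does not address the Black-Box Hypothesis for properties defined on all circuits (Impagliazzo et al., 2017).

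The five-state register comes from Barrington (1989). Simulations of automata by RNNs go back to Minsky (1967) and Omlin and Giles (1996). Gerault et al. (2025) protect Boolean computations in ReLU networks against real-valued inputs, and we use a similar guard for smooth recurrent units. Our converse adapts the principle that excluding one candidate answer helps a non-uniform algorithm (Amir et al., 2003), together with a standard minimax argument (Goldmann et al., 1992). RNNs with access to their own weights were proposed for meta-learning by Schmidhuber (1993).

## 3. Encoders and Interrogators

**LSTMs.** We use stacked LSTMs (Hochreiter and Schmidhuber, 1997) with forget gates. A layer updates its state by
$$c_t=\sigma(a^{\rm f}_t)\odot c_{t-1}+\sigma(a^{\rm i}_t)\odot\tanh(a^{\rm g}_t),\qquad h_t=\sigma(a^{\rm o}_t)\odot\tanh(c_t).$$
Each $a_t$ is affine in $h_{t-1}$ and in the layer's current input, which is the token or the $h_t$ of the layer below. States start at zero and evolve in exact real arithmetic. The output is affine in the top layer. We write $f_\theta(w)$ for the output after the last token of $w$.

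A *shape* specifies the input dimension $X$, the output dimension $Y$, the number of layers $\ell$, their width, and a precision $p$. Weights are multiples of $2^{-p}$ of absolute value less than $2^p$. The *size* $s$ of the shape is the total number of weight bits, so that $\theta\in\{0,1\}^s$.

**Zoos.** Let $\Sigma=\{0,1\}^X$. A *zoo* is a finite set $D$ of functions $f:\Sigma^+\to\{0,1\}^Y$. Each is computed by a deterministic finite automaton whose current state determines the output. We say that $\theta$ *implements $f$ up to length $L$* if
$$\|f_\theta(w)-f(w)\|_\infty\le 1/3\qquad\text{for all }w\in\Sigma^+\text{ with }|w|\le L.$$
It *implements* $f$ if this holds for every $L$. Rounding the output then recovers $f(w)$.

**Probing.** As in Herrmann et al. (2024), an *interrogator* knows $D$ and must identify a member given as a black box. In one interaction it submits a sequence of any length, starting from the initial state, and sees the output after every token. It may adapt to earlier responses, use randomness, and compute for as long as it likes. Let $Q(D)$ be the least worst-case number of interactions with which a deterministic interrogator identifies every member.

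**Self-Probing.** A *self-probe* of length $L$ for a shape of size $s$ is a list $\pi$ of triples
$$(j_t,x_t^0,x_t^1)\in\{1,\dots,s\}\times\Sigma\times\Sigma,\qquad t=1,\dots,L.$$
It turns $\theta$ into the sequence $\pi(\theta)$ whose $t$th token is $x_t^0$ if bit $j_t$ of $\theta$ is $0$, and $x_t^1$ otherwise. The resulting mechanistic encoder is
$$E(\theta)=\operatorname{round}\big(f_\theta(\pi(\theta))\big).$$
It fills in a template and performs one forward pass. We say that $\pi$ *identifies $D$ on the shape* if some map $\delta:\{0,1\}^Y\to D$ satisfies $\delta(E(\theta))=f$ whenever $\theta$ has that shape and implements $f\in D$.

## 4. The Model Zoo

Fix $X\ge2$ and $d\ge1$, and put $n=dX$. The main case is $d=1$. The zoo $D_{X,d}$ has one member for each pair $\alpha,\beta\in\{0,1\}^n$. We also regard $\alpha$ as a sequence of $d$ tokens, and we set $\alpha_0=1$.

Every token after the first $d$ is a command, selected by its first two bits. Commands act on a pointer $i\in\{0,\dots,n\}$, initially $0$, and a register $r\in\{1,\dots,5\}$, initially $1$. Let $\rho=(1\,2\,3\,4\,5)$ and $\tau=(1\,2)$.

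| Command | Effect |
|---|---|
| NEXT | $i\leftarrow i+1 \bmod (n+1)$ |
| ROT | $r\leftarrow\rho(r)$ |
| SWAP | if $\alpha_i=1$, then $r\leftarrow\tau(r)$ |
| SUBMIT | submit the bit $[r\ne1]$, then set $r\leftarrow1$ |

Submitted bits do not appear in the output. A sequence $w$ *opens* $(\alpha,\beta)$ if at least one of the following holds:

- its first $d$ tokens spell $\alpha$;
- its commands submit at least $n$ bits, and the first $n$ of them spell $\beta$.

The member $f_{\alpha,\beta}$ has output dimension $2n$ and is defined by
$$f_{\alpha,\beta}(w)=\begin{cases}(\alpha,\beta)&\text{if }w\text{ opens }(\alpha,\beta),\\ 0&\text{otherwise.}\end{cases}$$
These $4^n$ functions are distinct, because $f_{\alpha,\beta}$ takes the value $(\alpha,\beta)$ and no other nonzero value.

## 5. Results

All proofs are given in Appendix A.

### 5.1 Reading Versus Probing

**Theorem 5.1.** *There is an absolute constant $c$ such that the following holds for all $X\ge2$, $d\ge1$ and $b\ge1$, with $n=dX$.*

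*(a) Each $f_{\alpha,\beta}$ is computed by an automaton with $O(n^2)$ states and is implemented by an LSTM $\theta_{\alpha,\beta}$. These LSTMs share a shape with four layers, width $O(n^2)$ and precision $O(b+\log n)$.*

*(b) Let $(\alpha,\beta)$ be uniformly random. Suppose an interrogator has at most $q$ interactions, either with $f_{\alpha,\beta}$, or with $\theta_{\alpha,\beta}$ on tokens from $\mathbb R^X$ with outputs rounded to the nearest multiple of $2^{-b}$. Then it names $(\alpha,\beta)$ with probability at most $4^{-n}+2q/2^n$, and the bit $\alpha_1$ with probability at most $1/2+2q/2^n$. In particular, $Q(D_{X,d})\ge2^{n-1}$.*

*(c) Take any shape with input dimension $X$, output dimension $2n$, $\ell$ layers and size $s$. There is a self-probe $\pi$ of length $L\le s^{c(\ell+d)}$, computable from the shape in time $s^{c(\ell+d)}$, such that*
$$\operatorname{round}\big(f_\theta(\pi(\theta))\big)=(\alpha,\beta)$$
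*whenever $\theta$ has this shape and implements $f_{\alpha,\beta}$ up to length $L$.*

The self-probe is a program that says: evaluate the network with weights $\theta$ on your secret $\alpha$, and submit the second half of its output. Writing this program requires no knowledge of $\alpha$. If $\theta$ is correct on $\alpha$, the program submits $\beta$. If $\theta$ is also correct on the program, it must then output both secrets.

For $d=1$ and bounded $\ell$, the encoder runs in polynomial time, while probing takes exponentially many interactions. In this case the responses to single tokens already determine the member. Nevertheless, an efficient encoder needs the network to be correct on longer sequences:

**Proposition 5.2.** *Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm recovers $(\alpha,\beta)$, for all $n$, from every two-layer LSTM that implements $f_{\alpha,\beta}\in D_{n,1}$ up to length $1$.*

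An obfuscator replaces a network by another implementation of the same function. It is *virtual grey-box* if every bit that an efficient adversary computes from the new weights can be simulated, up to inverse-polynomial error in its probability, by an interrogator that knows the original size and has polynomially many interactions with the function.

**Corollary 5.3.** *Fix $\ell$. The networks $\theta_{\alpha,\beta}$ with $d=b=1$ have no virtual grey-box obfuscator whose outputs are LSTMs of polynomial size with at most $\ell$ layers. This holds even if the obfuscator has unlimited computing power.*

### 5.2 Limits of Self-Probing

The exponent in Theorem 5.1(c) grows with the number of layers. It also grows with $d=n/X$, which is large when tokens are small. Could a better zoo avoid these costs?

A *layered circuit* of width $M$ and depth $\Delta$ has levels $0,\dots,\Delta$, each with at most $M$ nodes. Level $0$ holds the input bits. Every other node is a threshold gate on the preceding level, with weights in $\{-1,0,1\}$. One gate of the last level is the output. A *branching program* is an acyclic decision diagram in which each internal node reads one input bit.

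**Theorem 5.4.** *Let $D$ be any zoo on $X$-bit tokens, and let $d\ge0$ be an integer with $Q(D)\ge2^{dX+1}$. There is a constant $C$, depending only on $D$, such that for all $\ell\ge4$ and $M\ge2$ some $\ell$-layer shape of size at most $C(\ell+d)^3M^3$ has the following property.*

*If a self-probe of length $L$ identifies $D$ on this shape, then every layered circuit of width $M$ and depth $\ell+d-3$ is equivalent to a branching program with at most $CM^2L$ nodes, and to a fan-in-two circuit of depth at most $C\log(ML)$.*

The same quantity $\ell+d$ appears in both theorems. For an unrestricted number of layers we obtain an equivalence.

**Corollary 5.5.** *The following are equivalent.*

1. *For some zoo $D$ with $Q(D)\ge2$ and some constant $c$, self-probes of length at most $s^c$ identify $D$ on all shapes.*
2. *$\mathsf{P/poly}=\mathsf{NC}^1\mathsf{/poly}$.*
3. *For some constant $c$, self-probes of length at most $s^c$ identify every $D_{X,d}$ on all shapes.*

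For the token dimension, recall that the algorithm of Savitch (1970) gives branching programs of size $m^{O(\log m)}$ for reachability in directed graphs with $m$ vertices.

**Corollary 5.6.** *Assume that directed reachability has no branching programs of size $m^{o(\log m)}$. Then for every $c$ there is a $c'$ with the following property. If $D$ is a zoo on $X$-bit tokens with $Q(D)\ge2$, if $\ell\ge4$, and if self-probes of length at most $s^c$ identify $D$ on all $\ell$-layer shapes, then*
$$\ell\le c'\qquad\text{and}\qquad Q(D)\le2^{c'X}.$$

Theorem 5.1 attains this range. For every $c'$, it gives self-probes of polynomial length for $c'$ layers and zoos with $Q(D)\ge 2^{c'X}$, with an exponent that depends only on $c'$.

## 6. Discussion

The universality theorems suggest that probing loses nothing when only the function matters. Theorem 5.1 shows that, at finite output precision, it can lose an exponential factor. Computing power does not explain the gap, since the interrogator is unbounded and the self-probing encoder only copies bits before running the network. A convenient parametrization does not explain it either, since one template works for every correct network of a given shape.

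The results have several limits. The zoo is designed for the purpose, and we do not claim that gradient descent produces such networks. The implementation must be correct on one particular sequence that is longer than its own description, which high average test accuracy does not guarantee. The output precision $b$ is fixed before the networks are built, so there is no conflict with identification from exact outputs. Finally, Section 5.2 concerns self-probes only. It does not rule out other efficient encoders for deep networks or small alphabets.

## 7. Conclusion and Future Work

For LSTMs with a bounded number of layers and high-dimensional tokens, access to the weights can replace exponentially many probes by a single run, whichever implementation is supplied. Removing either restriction from self-probing would improve general simulations of circuits.

It would be useful to know whether the converse extends to all polynomial-time encoders under cryptographic assumptions. On the practical side, the result suggests testing encoders that learn to generate probing sequences from the weights of the network being probed.

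## Appendix A. Theoretical Results

We use three published results.

- **Barrington (1989).** From a fan-in-two circuit of depth $h$ on bits $z_j$, one can compute a list of at most $4^h$ instructions $(j,g_0,g_1)$ with $g_0,g_1\in S_5$, in time polynomial in $4^h$ and the circuit size. Applying the permutations $g_{z_j}$ in order gives the identity if the circuit outputs $0$, and $\rho$ if it outputs $1$.
- **Beame, Cook and Hoover (1986).** Integer division and the product of $m$ integers of $m$ bits have fan-in-two circuits of polynomial size and logarithmic depth, constructible in polynomial time. The same is classical for comparison and iterated addition.
- **Valiant and Vazirani (1986).** If a polynomial-time algorithm finds the satisfying assignment of every CNF formula that has exactly one, then $\mathsf{NP}=\mathsf{RP}$.

### A.1 Threshold Networks as LSTMs

A *threshold RNN* is a stack of layers of Boolean units, all initially zero. A unit is $1$ at time $t$ exactly when its argument $a$ is positive. The argument is affine in the layer's input at time $t$ and in the layer's own units at time $t-1$. It has integer coefficients and a bias in $\mathbb Z+\frac12$.

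**Lemma A.1.** *Let $0<\eta\le1/16$. There are an integer $\Gamma=O(\log(1/\eta))$ and a dyadic number $\lambda$ with $O(\log(1/\eta))$ bits such that an LSTM unit with*
$$a^{\rm i}=a^{\rm g}=\Gamma,\qquad a^{\rm f}=-\Gamma,\qquad a^{\rm o}=\Gamma a$$
*has a scaled value $u=\lambda h$ satisfying, at every time $t\ge1$,*
$$0\le u\le1+\eta,\qquad a\ge\tfrac14\Rightarrow u\ge1-\eta,\qquad a\le-\tfrac14\Rightarrow u\le\eta.$$

*Call such a unit a* switch. *Suppose that, in a threshold RNN, the absolute values of each unit's coefficients sum to at most $1/(4\eta)$. Replace every unit by a switch. As long as the inputs are within $\eta$ of Boolean inputs, every switch stays within $\eta$ of the corresponding Boolean unit.*

*Proof.* The recursion $c_t=\sigma(-\Gamma)c_{t-1}+\sigma(\Gamma)\tanh\Gamma$ keeps $c_t$ in $[\sigma(\Gamma)\tanh\Gamma,\,1]$ for $t\ge1$. This interval has length $O(e^{-\Gamma})$. Choose $\Gamma$, and $\lambda$ close to $1/\tanh1$, so that $|\lambda\tanh c_t-1|\le\eta/2$ and $\sigma(-\Gamma/4)\le\eta/2$. The three bounds follow from $u=\sigma(\Gamma a)\,\lambda\tanh c_t$.

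For the second claim, use induction over time and layers. Each Boolean argument has absolute value at least $1/2$, and the errors in its inputs change it by at most $1/4$. ∎

The factor $\lambda$ is absorbed into outgoing weights. Layers can be padded to a common width by units with zero weights.

**Lemma A.2.** *Suppose each transition of a deterministic automaton is labeled by a threshold test on the token. Then a two-layer threshold RNN, with one unit per test and one per transition, indicates at each time the transition just taken.*

*Proof.* The first layer computes the tests. For a state $z$, let $I_z$ be the sum, at the previous time, of the units for transitions entering $z$. If $z$ is the initial state, add $1$ minus the sum of all transition units at the previous time. The unit for a transition leaving $z$ with test $T$ has argument $I_z+T-3/2$. By induction, $I_z$ indicates whether the previous state was $z$, and exactly the correct transition unit is on. ∎

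### A.2 Proof of Theorem 5.1(a) and (b)

*The automaton.* During the first $d$ tokens, it records the position and whether all tokens so far match $\alpha$. A complete match leads to an absorbing state OPEN. Otherwise it goes on to record the pointer, the register, and the number $j<n$ of bits submitted so far. A submitted bit different from $\beta_{j+1}$ leads to an absorbing state DEAD. The $n$th correct bit leads to OPEN. The output is $(\alpha,\beta)$ in OPEN and zero elsewhere.

There are $O(n^2)$ states, each with at most four outgoing transitions. Every test is a constant, a conjunction of literals, or the negation of such a conjunction. Hence every test is a threshold test.

*The LSTM.* Use switches with $\eta=\min(2^{-b-2},\varepsilon/n^2)$, where $\varepsilon$ is a sufficiently small absolute constant.

1. For each input coordinate $x_k$, layer 1 has switches $u_k^-,u_k,u_k^+$ with arguments $8x_k-2$, $8x_k-4$ and $8x_k-6$.
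2. Layer 2 computes the tests of Lemma A.2 from the $u_k$. For each $k$ it also has an alarm switch $z_k$ with argument $2z_k(t-1)+u_k^--u_k^+-\frac12$.
3. Layer 3 holds the transition units. It also copies each alarm to a switch $z_k'$ with argument $z_k-\frac12$.
4. Let $m=O(n)$ be the number of transitions entering OPEN, and let $S$ be the sum of their switches. Layer 4 has one switch $v$ with argument $S-2m\sum_kz_k'-\frac12$.

The output is $v\cdot(\alpha,\beta)$. The width is $O(n^2)$. The absolute coefficients and bias of each argument sum to $O(n^2)$, so the precision is $O(b+\log n)$.

On Boolean tokens, $u_k^--u_k^+\le2\eta$. By induction, each alarm has argument at most $4\eta-\frac12\le-\frac14$ and stays off. By Lemmas A.1 and A.2, $v$ is within $\eta$ of the indicator of OPEN. This proves (a).

*Real-valued probes.* For a real sequence $x$, let $\bar x$ be the Boolean sequence obtained by replacing each coordinate $x_k$ with $[x_k>1/2]$. We claim that if $\bar x$ does not open $(\alpha,\beta)$, then all rounded responses to $x$ are zero.

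Call a token *ambiguous* if $|x_k-\frac12|<\frac1{32}$ for some $k$. Before the first ambiguous token, each $u_k$ is within $\eta$ of $\bar x_k$, so the transition switches follow the automaton on $\bar x$. That run never visits OPEN, because OPEN is absorbing. All switches are nonnegative, so the argument of $v$ is at most $m\eta-\frac12\le-\frac14$.

If coordinate $k$ makes a token ambiguous, then $u_k^-\ge1-\eta$ and $u_k^+\le\eta$. Hence $z_k\ge1-\eta$. This persists forever, since the next argument of $z_k$ is at least
$$2(1-\eta)-(1+\eta)-\tfrac12\ge\tfrac14.$$
From that token on we also have $z_k'\ge1-\eta$. Whatever the transition switches do, the argument of $v$ is then at most
$$m(1+\eta)-2m(1-\eta)-\tfrac12\le-\tfrac14.$$
In both cases $0\le v\le\eta\le2^{-b-2}$, which proves the claim.

*Counting.* A fixed Boolean sequence opens at most $2^{n+1}$ pairs. The first opening condition fixes $\alpha$, which allows $2^n$ pairs. The second allows at most one $\beta$ for each $\alpha$.

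Fix the interrogator's random choices, and consider its run when every response is zero. Let $B$ be the set of pairs opened by one of the probes in this run, with real probes $x$ replaced by $\bar x$. Then $|B|\le q2^{n+1}$, so $B$ has probability at most $2q/2^n$. For every pair outside $B$, the actual run is the all-zero run, and the interrogator gives one fixed answer. A fixed answer equals $(\alpha,\beta)$ with probability $4^{-n}$, and a fixed bit equals $\alpha_1$ with probability $1/2$. Averaging over the random choices gives both bounds.

Identification with certainty requires $q2^{n+1}+1\ge4^n$. Since $q$ is an integer, $q\ge2^{n-1}$. ∎

### A.3 Proof of Theorem 5.1(c)

**Lemma A.3.** *Fix a shape with $\ell$ layers and size $s$, a length $d\le s$, and an output coordinate $k$. In time $s^{O(1)}$ one can construct a fan-in-two circuit $U_k(\theta,w)$, for $w\in\Sigma^d$, of size $s^{O(1)}$ and depth $O((\ell+d)\log s)$. It outputs $0$ if $f_\theta(w)_k\le1/3$, and $1$ if $f_\theta(w)_k\ge2/3$. All implied constants are absolute.*

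*Proof.* During the first $d$ steps, $|h|\le1$ and $|c|\le d$ in every coordinate. All dimensions are at most $s$, and all weights have absolute value at most $2^s$. On the region $|c|\le d+1$, a layer update and the readout are therefore $\Lambda$-Lipschitz in the maximum norm, for some $1\le\Lambda\le2^{O(s)}$.

The update of layer $j$ at time $t$ depends only on the updates at $(j-1,t)$ and $(j,t-1)$. Every chain of dependencies, including the readout, thus has length at most $\ell+d\le2s$. Suppose each update is computed from its approximate inputs with additional error at most $2^{-P}$. By induction, the error after a chain of length $r$ is at most $(2\Lambda)^r2^{-P}$. A suitable $P=O(s^2)$ keeps all errors below $1/6$, which also keeps the approximate states in the region above.

It remains to compute one update to this accuracy in polynomial size and depth $O(\log s)$. The pre-activations are sums of products of numbers with $s^{O(1)}$ bits. To approximate $\sigma(a)$, first clip $a$ to $[-P',P']$, where $P'=P+O(\log s)$. This changes the value by at most $e^{-P'}$. Then approximate $e^{-a}$ to within $2^{-P'}$ using $O(P')$ terms of its Taylor series, and perform one division. Use $\tanh a=2\sigma(2a)-1$ for the other activation. Altogether this is a constant number of rounds of comparison, iterated addition, iterated multiplication and division, so the circuits of Beame, Cook and Hoover apply.

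Finally, compare the approximate $k$th output with $1/2$. ∎

*Proof of (c).* We have $d\le n\le s$, since the output dimension is $2n$. For $k=1,\dots,n$, apply Barrington's theorem to $U_{n+k}$, treating the bits of $\theta$ and of $w=\alpha$ as variables. This gives a list of $s^{O(\ell+d)}$ instructions, each reading one bit of $\theta$ or one bit of $\alpha$. The list depends only on the shape and on $k$.

We translate the instructions into commands. An instruction that reads a bit $z$ can be executed by applying $g_0$, and then applying $g_1g_0^{-1}$ if $z=1$. The permutation $g_1g_0^{-1}$ is a product of at most four transpositions, each of the form $g\tau g^{-1}$. Applying such a transposition only when $z=1$ amounts to applying $g\tau^zg^{-1}$. Since $\rho$ and $\tau$ generate $S_5$, each instruction reduces to $O(1)$ operations from the following table. Each starts and ends with the pointer at $0$.

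| Operation | Commands |
|---|---|
| $\rho$ | ROT |
| $\tau$ | SWAP |
| $\tau^{\alpha_i}$ | NEXT $i$ times, SWAP, NEXT $n+1-i$ times |
| $\tau^{\theta_j}$ | SWAP, then five tokens that are SWAP if $\theta_j=0$ and ROT if $\theta_j=1$ |

The second row uses $\alpha_0=1$. The last row is correct because $\tau^6$ is the identity and $\rho^5\tau=\tau$. Every token depends on at most one bit of $\theta$, and no token depends directly on $\alpha$ or $\beta$.

Let $\pi$ consist of $d$ zero tokens followed, for $k=1,\dots,n$, by the translated list for $U_{n+k}$ and one SUBMIT. This is a self-probe whose length $L$ and construction time are $s^{O(\ell+d)}$.

Each list starts with $r=1$. It leaves $r=1$ if its circuit outputs $0$, and moves the register to $\rho(1)\ne1$ otherwise. Thus, when the automaton of $f_{\alpha,\beta}$ reads $\pi(\theta)$, the $k$th submitted bit is $U_{n+k}(\theta,\alpha)$.

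Now let $\theta$ implement $f_{\alpha,\beta}$ up to length $L$. The sequence $\alpha$ has length $d\le L$ and opens $(\alpha,\beta)$. Hence $|f_\theta(\alpha)_{n+k}-\beta_k|\le1/3$, and Lemma A.3 gives $U_{n+k}(\theta,\alpha)=\beta_k$. So $\pi(\theta)$ opens $(\alpha,\beta)$. Since $\theta$ is also correct on $\pi(\theta)$, its rounded output is $(\alpha,\beta)$. ∎

### A.4 Proofs of Proposition 5.2 and Corollary 5.3

*Proof of Proposition 5.2.* Let $\varphi$ be a CNF formula in $n\ge2$ variables with exactly one satisfying assignment $\alpha$. Build a threshold network whose first layer evaluates the clauses on the token $x$ and copies $x$. Its second layer computes $\varphi(x)$ and each $x_k\wedge\varphi(x)$. The readout is $\varphi(x)\cdot(x,1^n)$.

Lemma A.1 converts this network, in polynomial time, into a two-layer LSTM that implements $f_{\alpha,1^n}$ up to length $1$. An algorithm recovering the pair would find $\alpha$, and the theorem of Valiant and Vazirani applies. ∎

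*Proof of Corollary 5.3.* Given the obfuscated weights $\theta$, the adversary builds $\pi(\theta)$, runs the network on it, and returns the first rounded output bit. By Theorem 5.1(c), this bit is always $\alpha_1$.

The probe has polynomial length $L$. As in Lemma A.3, errors grow by a factor of at most $(L+1)2^{O(s)}$ per update, so polynomially many bits of precision suffice for the run. The adversary therefore takes polynomial time.

A simulating interrogator would have to return $\alpha_1$ with probability $1-o(1)$ for every pair, using polynomially many interactions. All $\theta_{\alpha,\beta}$ have the same size, so the size tells it nothing. This contradicts Theorem 5.1(b). ∎

### A.5 Proof of Theorem 5.4

*Step 1: members that agree on short sequences.* Group the members of $D$ by their values on sequences of length at most $d$. For $d\ge1$, an interrogator learns the group by submitting all $2^{dX}$ sequences of length $d$. For $d=0$ there is only one group.

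Suppose that each group had a sequence on which its members take pairwise different values. One more interaction would then identify the member. This would give $Q(D)\le2^{dX}+1$ for $d\ge1$, or $Q(D)\le1$ for $d=0$. Both contradict $Q(D)\ge2^{dX+1}$.

Hence there is a group $f_0,\dots,f_k$, with $k\ge1$, such that no sequence separates all of its members at once. Let $\mathcal A$ be the product of their automata, and let $K$ be its number of states. Both $k$ and $K$ are bounded in terms of $D$.

*Step 2: a circuit selects the member.* Let $F$ be a layered circuit of width $M$ and depth $\Delta=\ell+d-3$. We may assume that $F$ is not constant and that its biases are half-integers of absolute value at most $M+\frac12$. For a tuple $\mathbf y=(y_1,\dots,y_k)$ of inputs to $F$, put
$$J(\mathbf y)=F(y_1)+\dots+F(y_k)\in\{0,\dots,k\}.$$
We build an $\ell$-layer threshold RNN that computes $f_{J(\mathbf y)}$.

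- Layer 1 contains levels $0,\dots,d$ of $k$ copies of $F$. A level-0 unit has no incoming weights, and its bias is the corresponding bit of $\mathbf y$ minus $\frac12$. Each later level reads the preceding level at the previous time. Level $j$ is therefore correct at all times $t\ge j+1$.
- Layers $2,\dots,\ell-2$ contain levels $d+1,\dots,\Delta$. Each reads the layer below at the current time.
- Layer $\ell-1$ contains units $N_1,\dots,N_k$, where $N_j$ tests whether at least $j$ copies output $1$. With $N_0=1$ and $N_{k+1}=0$, exactly one difference $N_j-N_{j+1}$ equals $1$ at any time. For $t\ge d+1$, it is the one with $j=J(\mathbf y)$.
- In parallel, layers 1 and 2 simulate $\mathcal A$ by Lemma A.2, with one test for each token. The transition units are copied up to layer $\ell-1$.
- Layer $\ell$ has one unit for each transition and each $j$. It is on when that transition is on and $N_j-N_{j+1}=1$. Its readout vector is the output of $f_j$ in the state that the transition enters.

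At times $t\ge d+1$, the output is that of $f_{J(\mathbf y)}$. At earlier times it is the output of some $f_j$, and all of these agree there.

Lemma A.1, with $1/\eta=O_D(M)$, turns this network into an LSTM $\theta(\mathbf y)$ that implements $f_{J(\mathbf y)}$. Its width is $O_D((d+1)M)$ and its precision is $O_D(\log M)$. After padding, its shape does not depend on $F$ or $\mathbf y$, and has size $O_D((\ell+d)^3M^3)$. Only the level-0 biases involve $\mathbf y$, so each bit of $\theta(\mathbf y)$ depends on at most one bit of $\mathbf y$.

*Step 3: the self-probe excludes one value of $J$.* Let $\pi$ have length $L$ and identify $D$ on this shape, with decoding map $\delta$. For every sequence $w$ there is an index $j$ with $\delta(f_j(w))\ne f_j$, since otherwise $w$ would separate $f_0,\dots,f_k$. The least such $j$ is determined by the state of $\mathcal A$ after reading $w$. Let $e(\mathbf y)$ be this index for $w=\pi(\theta(\mathbf y))$.

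Since $\theta(\mathbf y)$ implements $f_{J(\mathbf y)}$ and $\pi$ identifies it,
$$e(\mathbf y)\ne J(\mathbf y)\qquad\text{for all }\mathbf y.\tag{1}$$
Each token of $\pi(\theta(\mathbf y))$ depends on at most one bit of $\mathbf y$. Running $\mathcal A$ on these tokens is therefore a branching program for $e$ with $L$ steps and $K$ nodes per step.

*Step 4: exclusion gives a weak test for $F$.* Let $\mathcal T$ be the finite set of Boolean functions of one input $y$ to $F$ that are computed by branching programs with $L$ steps and $K$ nodes per step. Let $\mu_0$ and $\mu_1$ be arbitrary distributions on $F^{-1}(0)$ and $F^{-1}(1)$. We claim that some $T\in\mathcal T$ satisfies
$$\mathbb E_{\mu_1}T-\mathbb E_{\mu_0}T\ge1/k^2.\tag{2}$$

Let $H_i$ be the distribution that draws $y_1,\dots,y_i$ from $\mu_1$ and the remaining inputs from $\mu_0$, all independently. Under $H_i$ we have $J=i$. By (1), $e\in\{1,\dots,k\}$ under $H_0$, so some $j\ge1$ has $\Pr_{H_0}[e=j]\ge1/k$. Again by (1), $\Pr_{H_j}[e=j]=0$. Hence for some $1\le i\le j$,
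$$\Pr_{H_{i-1}}[e=j]-\Pr_{H_i}[e=j]\ge1/k^2.$$
These two distributions differ only in $y_i$. By averaging, the other inputs can be fixed so that the inequality still holds. Then $T(y_i)=[e(\mathbf y)\ne j]$ lies in $\mathcal T$ and satisfies (2).

*Step 5: amplification.* Consider the finite zero-sum game in which one player chooses $T\in\mathcal T$, the other chooses $(y,y')\in F^{-1}(1)\times F^{-1}(0)$, and the payoff is $T(y)-T(y')$. Applying (2) to the marginals of any mixed strategy of the second player shows that the value is at least $1/k^2$. By the minimax theorem, there is a distribution $\nu$ on $\mathcal T$ such that
$$\mathbb E_{T\sim\nu}T(y)-\mathbb E_{T\sim\nu}T(y')\ge1/k^2\qquad\text{whenever }F(y)=1\text{ and }F(y')=0.$$

Draw $R=O(k^4M)$ independent tests from $\nu$. By Hoeffding's inequality and a union bound over the at most $2^M$ inputs, some draw $T_1,\dots,T_R$ has its average within $1/(3k^2)$ of the expectation at every input. For this draw, $F(y)$ is determined by comparing $\sum_rT_r(y)$ with a fixed threshold.

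Run the tests one after another while counting how many accept. This is a branching program for $F$ with $O(KR^2L)=O_D(M^2L)$ nodes. For the depth bound, each test is a composition of $L$ maps on a set of size $K$. A balanced tree evaluates this composition in depth $O_K(\log 2L)$. Adding the $R$ results and comparing with the threshold takes depth $O(\log 2R)$. The total is $O_D(\log(ML))$. ∎

### A.6 Proofs of Corollaries 5.5 and 5.6

*Proof of Corollary 5.5.* Circuit evaluation is in $\mathsf P$. Statement 2 is therefore equivalent to the existence of a constant $a$ such that every Boolean circuit with $M\ge2$ nodes has an equivalent fan-in-two circuit of depth at most $a\log M$.

$1\Rightarrow2$. A circuit with $M$ nodes, inputs included, can be written as a layered circuit of width $M$ and depth $M$ by copying values forward. Apply Theorem 5.4 with $d=0$ and $\ell=M+3$. The shape has size polynomial in $M$, and hence so does $L$. The resulting circuit has depth $O(\log M)$.

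$2\Rightarrow3$. The circuits of Lemma A.3 have size $s^{O(1)}$ for all $\ell$ and $d$. Replace them by equivalent circuits of depth $O(\log s)$. The construction in Section A.3 then has length $s^{O(1)}$, with an absolute exponent.

$3\Rightarrow1$. By Theorem 5.1(b), $Q(D_{2,1})\ge2$. ∎

*Proof of Corollary 5.6.* Fix $c$. For a pair $(D,\ell)$ satisfying the hypotheses, let $d\ge0$ be the largest integer with $Q(D)\ge2^{dX+1}$, and put $\Delta=\ell+d-3\ge1$. Then $Q(D)\le2^{(d+2)X}$, so it suffices to bound $\Delta$ in terms of $c$.

By Theorem 5.4, every layered circuit of width $M$ and depth $\Delta$ has a branching program of size $O(M^{3c+2})$. The implied constant may depend on $D$ and $\ell$, but not on $M$.

Repeated squaring of the adjacency matrix solves reachability on $m$ vertices by a layered circuit of width $m^3$ and depth $2\lceil\log_2m\rceil$. Cut this circuit into blocks of depth $\Delta$, padding the last block by copying. Each output of a block has a branching program of size $O(m^{9c+6})$ in the inputs of that block. Substituting branching programs for the variables of another branching program multiplies their sizes. Reachability therefore has branching programs of size
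$$\big(O(m^{9c+6})\big)^{\lceil 2\lceil\log_2m\rceil/\Delta\rceil}\le m^{\left(\frac{18c+12}{\Delta}+o(1)\right)\log_2m}.$$
If $\Delta$ could be arbitrarily large, the minimum size would be $m^{o(\log m)}$, contrary to the assumption. ∎
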